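# Instance-Optimal Feature Selection for Regularized Least Squares Classification

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dasgupta, Drineas, Harb, Josifovski and Mahoney showed that a regularized least squares classifier for $d$ documents can be retrained on $\tilde O(d/\epsilon^2)$ features, chosen without the labels, with little change in its prediction on any fixed query. Later sampling results replace $d$ by the effective dimension $d_\lambda$ or remove logarithms, but they keep the product of a dimension and $\epsilon^{-2}$. We give a guarantee that is nearly optimal for each individual corpus. Suppose that some method selects $r$ features and then predicts in any way it likes. We show that sampling $2r+O(d_\lambda\log(2+d_\lambda))$ features with suitable scores, and retraining, has at most six times that method's error, for every labeling. It follows that a covering linear program determines how many features a corpus needs, up to constant factors in size and accuracy and an additive $O(d_\lambda)$. Explicit scores give $O(d_\lambda/\epsilon^2)$ features on every corpus, and $O(\epsilon^{-2}+d\log(1/\epsilon))$ on some corpora where leverage score sampling needs $\Omega(d/\epsilon^2)$.

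**Keywords:** Feature Selection, Regularized Least Squares Classification, Volume Sampling, Instance Optimality

## 1. INTRODUCTION

A text corpus usually has many more terms than documents, and a classifier that reads only a few terms is cheaper to store and to apply. If the terms are chosen without looking at the labels, one selection can serve every classification task on the corpus. The question is how many terms must be kept.

Dasgupta et al. [4] gave a worst-case answer for Regularized Least Squares Classification (RLSC). They sample $\tilde O(d/\epsilon^2)$ features by leverage scores, rescale them, and retrain. Their error bound is proportional to $\epsilon\|y\|$, where the label vector $y$ has norm $\sqrt d$. Thus, even for a well-conditioned corpus, a constant error calls for about $d^2$ features.

Some corpora do require $d/\epsilon^2$ features. Others, with the same singular values and the same leverage scores, require only about $d+\epsilon^{-2}$. We identify the quantity that separates these cases, and we show that sampling and retraining attains it. Our contributions are as follows.

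- We bound the error of a sample-and-retrain algorithm for *arbitrary* feature scores (Theorem 1). The bound is the largest norm that the full classifier has on a set of features of total score below one. It contains no dimension factor and no condition number.
- We prove a matching lower bound for every corpus, every labeling and every selection method, including methods that do not retrain (Theorem 2).
- We deduce that a covering linear program characterizes the number of features needed (Theorem 3).
- We give explicit scores for which our guarantee implies the main theorem of [4] with fewer features (Corollary 4). If the scores may use the labels, $O(\epsilon^{-2}+d_\lambda\log(1/\epsilon))$ features suffice on every corpus.

The proof rests on an exact identity: the retrained prediction is the conditional expectation of the output of a short stochastic gradient recursion. This removes the need to perturb a matrix inverse.

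## 2. BACKGROUND AND RELATED WORK

### 2.1 Background

Let $A\in\mathbb R^{n\times d}$ be the feature-document matrix, with rows $a_i^T$. We assume that $A$ has rank $d$ and no zero rows. Unmarked norms are Euclidean. For $\lambda\ge0$, put $K=A^TA$ and $M=K+\lambda I$. Given labels $y\in\mathbb R^d$, RLSC minimizes $\|Kx-y\|^2+\lambda x^TKx$, and the resulting classifier is

$$f(q)=q^Tw,\qquad w=w(y)=AM^{-1}y .$$

The ridge leverage scores and the effective dimension are

$$\tau_i=a_i^TM^{-1}a_i,\qquad d_\lambda=\sum_i\tau_i=\operatorname{tr}(KM^{-1})\le d .$$

We measure the novelty of a query $q\in\mathbb R^n$ by $\rho(q)$, where

$$\rho(q)^2=\min_{\theta}\left(\|q-A\theta\|^2+\lambda\|\theta\|^2\right)=q^T(I-AM^{-1}A^T)q .$$

Write $q=A\alpha+U^\perp\beta$, where the columns of $U^\perp$ are an orthonormal basis of the orthogonal complement of the range of $A$. Taking $\theta=0$ and $\theta=\alpha$ gives

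$$\rho(q)\le\|q\|,\qquad \rho(q)\le\sqrt\lambda\,\|\alpha\|+\|\beta\| . \tag{1}$$

Let $\sigma_{\min}$ and $\kappa_A$ be the least singular value and the condition number of $A$. Theorem 1 of [4] states that, with $\tilde O(d/\epsilon^2)$ features and probability at least $0.98$, the retrained classifier $\tilde f$ satisfies

$$|\tilde f(q)-f(q)|\le 2\epsilon\left(\kappa_A\|\alpha\|+\|\beta\|/\sigma_{\min}\right)\|y\| . \tag{2}$$

For $\lambda=0$ the bound is $\epsilon\|\beta\|\|y\|/\sigma_{\min}$.

### 2.2 Related Work

Paul and Drineas [17] studied the same problem with $O(d/\epsilon^2)$ deterministically chosen features. Bounds for sampled ridge regression in terms of $d_\lambda$ appear in [3, 8, 12]; see [10, 15] for recent work.

Predicting $f(q)$ amounts to estimating one linear functional of the regression of $q$ on $A$, so results on row sampling also apply. For $\lambda=0$, the result of Chen and Price [2] gives (2) with $O(d/\epsilon^2)$ features. We therefore do not regard the worst-case count in Corollary 4(a) as the advance made here. Niu et al. [16] analyze bias and variance under general sampling probabilities. They measure the total squared loss, with remainders polynomial in the ratio of $d$ to the sample size.

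The closest work in its aim is that of Price, Song and Woodruff [18], sharpened in [20]. It shows that certain dense sketches have an error in a fixed direction about $\sqrt d$ times smaller than the Euclidean bound suggests. These sketches mix features, and [18] shows that leverage score sampling can fail to have this property. Theorems 1 and 2 determine, for each matrix and direction, how much of this gain selection can achieve.

Several of our tools are borrowed:

- Adding a volume sample to an independent sample, and the resulting unbiasedness, are due to Dereziński, Warmuth and Hsu [6]. A regularized Poisson form of the distribution is in [5].
- The variance bound for a single volume sample goes back to Ermakov and Zolotukhin [9].
- Correcting a residual with fresh samples is the multilevel method of [13, 21].
- Our identity is proved by the completeness argument of Lehmann and Scheffé [14]. Conditioning a split-sample estimator on the pooled sample is also used in survey sampling [19].
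- The lower bound follows the argument for randomized certificate complexity [1].

To our knowledge, the identity in Lemma 6 and the instance-wise guarantees are new.

## 3. OUR MAIN ALGORITHM

The VRLS Algorithm of Figure 1 samples, rescales and retrains, as does the algorithm of [4]. The difference lies in the sampling step. Let $\bar A$ be the $(n+d)\times d$ matrix obtained by placing $\sqrt\lambda I$ below $A$, so that $\bar A^T\bar A=M$. We write $\bar A_X$ for its rows indexed by $X$.

> **Input:** $A$, $\lambda$, $y$, $q$; scores $p\in[0,1]^n$; an integer $m\ge1$.
>
> **Output:** a prediction $\tilde f(q)$.
>
> 1. Draw a $d$-element set $X\subseteq[n+d]$ with probability $\det(\bar A_X)^2/\det M$.
> 2. For each $i\in[n]$ with $p_i=1$, set $s_i=1$.
> 3. For each other $i\in[n]$, set $\mu_i=p_i+4m\tau_i$, $N_i=\mathbf 1[i\in X]+\mathrm{Poisson}(\mu_i)$, and $s_i=N_i/\mu_i$. The Poisson variables are independent of each other and of $X$.
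> 4. For each $i\in[n]$ with $s_i>0$, put the row $\sqrt{s_i}\,a_i^T$ in $\tilde A$ and the entry $\sqrt{s_i}\,q_i$ in $\tilde q$.
> 5. Compute $\tilde x=(\tilde A^T\tilde A+\lambda I)^{-1}y$ and return $\tilde f(q)=\tilde q^T\tilde A\tilde x$.

**Figure 1: The VRLS Algorithm (volume-augmented sampling for RLSC).**

Given the scores, the features and their weights depend on neither $y$ nor $q$. The inverse in Step 5 exists even for $\lambda=0$, because $\bar A_X$ is invertible. Step 1 samples a projection determinantal process [11]. The whole algorithm takes $O(nd^2)$ arithmetic operations and at most $n$ Poisson draws.

## 4. OUR MAIN THEOREMS

For $T\subseteq[n]$, write $p(T)=\sum_{i\in T}p_i$, and let $w_T$ be the restriction of $w$ to $T$. Define the *exposure* of $w$ under the scores $p$ by

$$\Phi_p(w)=\max\{\|w_T\| : p(T)<1\}.$$

It measures how much of the classifier can lie in a set of features that a sample may well miss.

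**THEOREM 1.** *For all $A$, $\lambda\ge0$, $p$ and $m$, the VRLS Algorithm selects at most $\sum_ip_i+(4m+1)d_\lambda$ features in expectation. For all $y$ and $q$, we have $\mathbf E\tilde f(q)=f(q)$ and*

$$\mathbf E|\tilde f(q)-f(q)|\le\rho(q)\left(3\,\Phi_p(w)+2^{-m}\|w\|\right). \tag{3}$$

*If $4^m\ge24d_\lambda$, the term $2^{-m}\|w\|$ may be omitted.*

We compare this with a very general class of methods. A *scheme* for $(A,\lambda)$ uses a random seed to choose a set $J\subseteq[n]$. It then outputs any measurable function $\hat f(q)$ of the seed, $y$ and $q_J$. It has unrestricted access to $A$ and unlimited computation. Its *size* is $\mathbf E|J|$, and its error on the labeling $y$ is

$$\mathrm{err}(y)=\sup_{\|q\|\le1}\mathbf E|\hat f(q)-f(q)| .$$

**THEOREM 2.** *Given a scheme of size $r$, put $p_i=\min\{1,2\Pr[i\in J]\}$. For every $y$, we have $\mathrm{err}(y)\ge\Phi_p(w)/2$. Also, some query with $\|q\|\le1$ has error at least $\Phi_p(w)$ with probability at least $1/4$.*

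*Consequently, the VRLS Algorithm with these scores and a suitable $m$ has size at most $2r+O(d_\lambda\log(2+d_\lambda))$ and satisfies*

$$\mathbf E|\tilde f(q)-f(q)|\le6\,\mathrm{err}(y)\,\rho(q)\qquad\text{for all }y\text{ and }q .$$

One set of scores therefore competes with the given scheme on all labelings. Moreover, the error of VRLS scales with the novelty of the query, which is at most its norm.

Next we fix an accuracy and ask for the least size. Call a scheme *$\epsilon$-accurate* if

$$\mathbf E|\hat f(q)-f(q)|\le\epsilon\,\rho(q)\,\|w\|\qquad\text{for all }y\in\{\pm1\}^d\text{ and all }q .$$

Call it a *retraining scheme* if $\hat f(q)=q^TSA(A^TSA+\lambda I)^+y$, where $S$ is a nonnegative diagonal matrix that is determined by the seed and supported on $J$. Define

$$r^*(\epsilon)=\min\Big\{\sum_ip_i:\ p\in[0,1]^n,\ \ \Phi_p(w(y))\le\epsilon\|w(y)\|\ \text{ for all }y\in\{\pm1\}^d\Big\}.$$

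This is a covering linear program. It requires $p(T)\ge1$ for each set $T$ that carries more than an $\epsilon$ fraction of the norm of some $w(y)$.

Finally, let $m_\epsilon$ be the least positive integer $m$ with $2^{-m}\le\epsilon/4$ or $4^m\ge24d_\lambda$. Then $m_\epsilon=O(\log(2+\min\{d_\lambda,1/\epsilon\}))$.

**THEOREM 3.** *There are absolute constants $c,C>0$ such that the following hold for all $A$, $\lambda\ge0$ and $\epsilon\in(0,1/2]$.*

*(a) Every $\epsilon$-accurate scheme has size at least $r^*(2\epsilon)/2$. If it is a retraining scheme, or if $\lambda=0$, its size is also at least $d_\lambda/2$.*

*(b) With suitable scores, the VRLS Algorithm is an $\epsilon$-accurate retraining scheme of size at most $r^*(\epsilon/4)+(4m_\epsilon+1)d_\lambda$.*

*(c) There is an $\epsilon$-accurate scheme, linear in $q$, of size at most $r^*(c\epsilon)+Cd_\lambda$.*

Up to constant factors in size and accuracy, the optimal size for $\lambda=0$ is thus $r^*+d$. For retraining schemes and any $\lambda$ it is $r^*+d_\lambda$, apart from the factor $m_\epsilon$ on the second term.

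Useful scores can also be written down directly. Put $\eta=\sqrt{\sigma_{\min}^2+\lambda}$.

**COROLLARY 4.** *Let $\epsilon\in(0,1/2]$, $m=m_\epsilon$ and $p_i=\min\{1,16c_i/\epsilon^2\}$. The VRLS Algorithm has size at most $16\epsilon^{-2}\sum_ic_i+O(d_\lambda\log(1/\epsilon))$. It satisfies*

$$\mathbf E|\tilde f(q)-f(q)|\le\frac{\epsilon\,\rho(q)\|y\|}{\eta}\le\epsilon\,\frac{\sqrt\lambda\,\|\alpha\|+\|\beta\|}{\sqrt{\sigma_{\min}^2+\lambda}}\,\|y\| \tag{4}$$

*for all $q$ in each of the following cases.*

*(a) $c_i=\tau_i$, and $y\in\mathbb R^d$ is arbitrary. The size is $O(d_\lambda/\epsilon^2)$.*

*(b) $c_i=\eta^2\|M^{-1}a_i\|_1^2/d$, and $y\in\{\pm1\}^d$ is arbitrary. These scores satisfy $c_i\le\tau_i$.*

*(c) $c_i=w_i^2/\|w\|^2$, for one given $y\ne0$. The size is $O(\epsilon^{-2}+d_\lambda\log(1/\epsilon))$.*

Cases (a) and (b) are unsupervised. Applying (4) with $\epsilon/50$ and using Markov's inequality gives both parts of Theorem 1 of [4], with the factor $\kappa_A$ in (2) replaced by one.

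## 5. PROOF OF OUR MAIN THEOREMS

### 5.1 The weighted regression formalism

Fix $q$, and let $\bar q$ be $q$ followed by $d$ zeros. For $z\in[0,\infty)^{n+d}$, write $Z=\operatorname{diag}(z)$, $z^X=\prod_{i\in X}z_i$ and $M(z)=\bar A^TZ\bar A$. When $M(z)$ is invertible, put

$$\theta(z)=M(z)^{-1}\bar A^TZ\bar q ,$$

and let $\theta^*=\theta(\mathbf 1)$. Let $R=\{i\in[n]:p_i<1\}$, and extend the weights $s$ by ones outside $R$. Then

$$f(q)=y^T\theta^*,\qquad\tilde f(q)=y^T\theta(s). \tag{5}$$

We also use $B=\bar AM^{-1/2}$ and $u=\bar q-\bar A\theta^*$. These satisfy $B^TB=I$, $B^Tu=0$ and $\|u\|=\rho(q)$, which we abbreviate to $\rho$. For $i\le n$, row $i$ of $B$ has squared norm $\tau_i$.

### 5.2 Volume sampling results

The next lemma collects known facts [6, 9]. We include the proof for completeness.

**LEMMA 5.** *Let $X$ be drawn as in Step 1, and let $\theta_0=\bar A_X^{-1}\bar q_X$.*

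*(i) For every $z\ge0$, $\mathbf E[z^X]=\det M(z)/\det M$. If this is positive, then $\mathbf E[z^X\theta_0]=\mathbf E[z^X]\,\theta(z)$.*

*(ii) $\Pr[i\in X]=\tau_i$ for $i\le n$.*

*(iii) The vector $\delta_0=M^{1/2}(\theta_0-\theta^*)$ has mean zero, and $\mathbf E(v^T\delta_0)^2\le\rho^2\|v\|^2$ for every $v$.*

*Proof.* The first formula in (i) is the Cauchy–Binet identity. Let $\bar A^{[j]}$ be $\bar A$ with column $j$ replaced by $\bar q$. Cramer's rule and Cauchy–Binet give

$$\det M\cdot\mathbf E[z^X(\theta_0)_j]=\sum_Xz^X\det\bar A_X\,\det\bar A^{[j]}_X=\det(\bar A^TZ\bar A^{[j]})=\det M(z)\,\theta(z)_j .$$

For (ii), take $z_i=0$ and all other entries equal to one. Then $\Pr[i\notin X]=\det(M-a_ia_i^T)/\det M=1-\tau_i$.

The mean in (iii) follows from (i) with $z=\mathbf 1$. For the second moment, note that $\delta_0=B_X^{-1}u_X$. Let $\|v\|=1$, and let $O$ be an orthogonal matrix with first column $v$. Let $W$ be $BO$ with its first column replaced by $u$. Then $v^T\delta_0=\det W_X/\det(BO)_X$, and $X$ has probability $\det((BO)_X)^2$. Hence

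$$\mathbf E(v^T\delta_0)^2\le\sum_X\det(W_X)^2=\det(W^TW)=\rho^2 .\qquad\square$$

### 5.3 Retraining as a conditional expectation

For the analysis only, we split the Poisson sample into $m$ batches. For $i\in R$, put

$$\nu_i^k=4\tau_i\quad(1\le k<m),\qquad\nu_i^m=4\tau_i+p_i .$$

Since $\sum_k\nu_i^k=\mu_i$, we may write $N_i=\mathbf 1[i\in X]+\sum_kN_i^k$, with independent $N_i^k\sim\mathrm{Poisson}(\nu_i^k)$. Let $S_k$ be the diagonal matrix with entries $N_i^k/\nu_i^k$ on $R$ and ones elsewhere. Starting from $\theta_0$, define

$$\theta_k=\theta_{k-1}+M^{-1}\bar A^TS_k(\bar q-\bar A\theta_{k-1}),\qquad k=1,\dots,m. \tag{6}$$

The output of the algorithm depends only on the pooled counts $N=(N_i)_{i\in R}$. The following lemma is the main step of the proof.

**LEMMA 6.** $\mathbf E[\theta_m\mid N]=\theta(s)$.

*Proof.* We first prove the same statement for $\theta_0$. The Poisson mass function satisfies $P_\mu(j-1)=(j/\mu)P_\mu(j)$ for all $j\ge0$. The joint mass function of $(X,N)$ is therefore

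$$\Pr[X]\;s^X\prod_{i\in R}P_{\mu_i}(N_i).$$

Given $N$, the law of $X$ is thus proportional to $s^X\Pr[X]$. Lemma 5(i) yields $\mathbf E[\theta_0\mid N]=\theta(s)$.

It remains to show that $\mathbf E[\theta_m-\theta_0\mid N]=0$. Fix $z\in(0,1)^R$, extended by ones outside $R$. Let $\mathbf E_z$ denote expectation under the probability measure whose density is proportional to

$$z^N:=\prod_{i\in R}z_i^{N_i}=z^X\prod_{k}\prod_{i\in R}z_i^{N_i^k}.$$

This density factorizes, so $X$ and the batches remain independent. Under the new measure, $X$ has law proportional to $z^X\Pr[X]$, and $N_i^k$ is Poisson with mean $z_i\nu_i^k$. Hence $\mathbf E_z\theta_0=\theta(z)$ and $\mathbf E_zS_k=Z$.

Suppose that $\mathbf E_z\theta_{k-1}=\theta(z)$. Since $S_k$ is independent of $\theta_{k-1}$, equation (6) and the definition of $\theta(z)$ give

$$\mathbf E_z\theta_k=\theta(z)+M^{-1}\bar A^TZ(\bar q-\bar A\theta(z))=\theta(z).$$

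By induction, $\mathbf E_z[\theta_m-\theta_0]=0$. Equivalently,

$$\sum_{j\in\mathbb N^R}z^j\;\mathbf E\big[(\theta_m-\theta_0)\mathbf 1[N=j]\big]=0\qquad\text{for all }z\in(0,1)^R .$$

For each of the finitely many values of $X$, the vector $\theta_m$ is a polynomial in Poisson variables. It is therefore integrable, and the coefficients of this power series are absolutely summable. The series vanishes on an open set, so every coefficient is zero. $\square$

By (5), Lemma 6 and Jensen's inequality,

$$\mathbf E|\tilde f(q)-f(q)|\le\mathbf E|y^T(\theta_m-\theta^*)| . \tag{7}$$

### 5.4 The error of one batch

**LEMMA 7.** *For $i\in R$, let $\nu_i\ge p_i$ be positive, and let $\xi_i=\mathrm{Poisson}(\nu_i)/\nu_i-1$ be independent. For all fixed vectors $w$ and $h$,*

$$\mathbf E\Big|\sum_{i\in R}\xi_iw_ih_i\Big|\le\sqrt6\,\Phi_p(w)\,\|h_R\| .$$

*Proof.* Put $t=\Phi_p(w)$ and $H=\{i\in R:w_i^2>2t^2p_i\}$. We claim that $p(H)<1$. Otherwise, choose a minimal $T\subseteq H$ with $p(T)\ge1$, and any $j\in T$. Both $T\setminus\{j\}$ and $\{j\}$ have score below one, so $\|w_T\|^2\le2t^2$. But $T\subseteq H$ gives $\|w_T\|^2>2t^2p(T)\ge2t^2$, a contradiction. Thus $p(H)<1$, and so $\|w_H\|\le t$.

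Since $\mathbf E|\xi_i|\le2$, the sum over $H$ has mean absolute value at most $2t\|h_H\|$. The sum over $R\setminus H$ has mean zero and variance

$$\sum_{i\in R\setminus H}w_i^2h_i^2/\nu_i\le2t^2\|h_{R\setminus H}\|^2 .$$

Finally, $2\|h_H\|+\sqrt2\,\|h_{R\setminus H}\|\le\sqrt6\,\|h_R\|$ by Cauchy–Schwarz. $\square$

### 5.5 The classification error

*Proof of Theorem 1.* By Lemma 5(ii), a feature $i\in R$ is selected with probability at most $\mathbf EN_i=p_i+(4m+1)\tau_i$. Every other feature has $p_i=1$. This gives the size bound. Unbiasedness follows from $\mathbf E\theta(s)=\mathbf E\theta_0=\theta^*$.

Put $\delta_k=M^{1/2}(\theta_k-\theta^*)$ and $D_k=S_k-I$. Since $B^T(u-B\delta)=-\delta$ for every $\delta$, recursion (6) becomes

$$\delta_k=B^TD_k(u-B\delta_{k-1}). \tag{8}$$

The diagonal entries of $D_k$ vanish outside $R$. On $R$ they are independent, with mean zero and variance $1/\nu_i^k$. Thus, for fixed $h$,

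$$\mathbf E\|B^TD_kh\|^2=\sum_{i\in R}\frac{\tau_ih_i^2}{\nu_i^k}\le\frac14\|h_R\|^2 . \tag{9}$$

Let $v=M^{-1/2}y$. The first $n$ entries of $Bv$ are those of $w$, so

$$y^T(\theta_m-\theta^*)=v^T\delta_m=\sum_{i\in R}(D_m)_{ii}\,w_i\,(u-B\delta_{m-1})_i . \tag{10}$$

*The general bound.* Let $\delta_k'$ follow (8), starting from $\delta_0'=0$. By (9) and $B^Tu=0$,

$$\mathbf E\|\delta_k'\|^2\le\tfrac14\left(\rho^2+\mathbf E\|\delta_{k-1}'\|^2\right).$$

Hence $\mathbf E\|\delta_k'\|^2\le\rho^2/3$ for all $k$, and $\mathbf E\|u-B\delta_{m-1}'\|^2\le4\rho^2/3$. The last equality in (10) also holds for $\delta'$. Conditioning on the first $m-1$ batches and applying Lemma 7 gives

$$\mathbf E|v^T\delta_m'|\le\sqrt6\,\Phi_p(w)\sqrt{4/3}\,\rho\le3\,\Phi_p(w)\,\rho . \tag{11}$$

Now put $G_k=B^TD_kB$. These matrices are symmetric, and $\delta_m-\delta_m'=(-1)^mG_m\cdots G_1\delta_0$. By (9), $\mathbf E\|G_mv\|^2\le\|w\|^2/4$, and $\mathbf E\|G_kh\|^2\le\|h\|^2/4$ for every fixed $h$. The batches are independent of each other and of $X$, so Lemma 5(iii) gives

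$$\mathbf E\big(v^T(\delta_m-\delta_m')\big)^2\le\rho^2\,\mathbf E\|G_1\cdots G_mv\|^2\le4^{-m}\rho^2\|w\|^2 .$$

Together with (7) and (11), this proves (3).

*The case $4^m\ge24d_\lambda$.* Put $\gamma_k=\mathbf E\|(u-B\delta_k)_R\|^2$. Applying Lemma 5(iii) to the rows of $B$ indexed by $R$ gives $\gamma_0\le(1+d_\lambda)\rho^2$. By (8) and (9),

$$\gamma_k\le\rho^2+\mathbf E\|\delta_k\|^2\le\rho^2+\gamma_{k-1}/4 .$$

Therefore $\gamma_{m-1}\le(4/3+4^{1-m}d_\lambda)\rho^2\le3\rho^2/2$. Applying Lemma 7 conditionally to (10) bounds the right side of (7) by $\sqrt{6\gamma_{m-1}}\,\Phi_p(w)\le3\,\Phi_p(w)\rho$. $\square$

*Proof of Corollary 4.* We have $\|w\|^2\le y^TM^{-1}y\le\|y\|^2/\eta^2$. In each case,

$$w_i^2\le c_i\|y\|^2/\eta^2 .$$

In (a) this follows from $w_i^2\le\tau_i\,y^TM^{-1}y$. In (b) it follows from $|w_i|\le\|M^{-1}a_i\|_1$ and $\|y\|^2=d$. In (c) it follows from the bound on $\|w\|$.

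A set with $p(T)<1$ has $\sum_{i\in T}c_i<\epsilon^2/16$. Hence $\Phi_p(w)\le\epsilon\|y\|/(4\eta)$, and (4) follows from Theorem 1 and (1). Finally, in (b), $c_i\le\eta^2\|M^{-1}a_i\|^2\le\tau_i$. $\square$

### 5.6 Optimality

*Proof of Theorem 2.* Fix $y$, and let $T$ attain $t=\Phi_p(w)$. We may assume $t>0$. Since $p(T)<1$, we have $\sum_{i\in T}\Pr[i\in J]<1/2$. So $J$ misses $T$ with probability more than $1/2$.

Let $q$ equal $w_T/t$ on $T$ and zero elsewhere. Then $\|q\|=1$ and $f(\pm q)=\pm t$. When $J$ misses $T$, the scheme gives the same answer on $q$ and $-q$, so its two errors sum to at least $2t$. One of the two queries therefore has expected error at least $t/2$. Likewise, one of them has error at least $t$ with probability at least $1/4$.

For the last claim, note that $\sum_ip_i\le2r$, and apply Theorem 1 with the least $m\ge1$ such that $4^m\ge24d_\lambda$. $\square$

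Only Theorem 3(c) needs an outside result, which we state for counting measure on $[n]$.

**LEMMA 8** (Dolbeault and Cohen [7, Theorem 1]). *There are absolute constants $C_1,C_2$ with the following property. For every $k$-dimensional subspace $V\subseteq\mathbb R^n$, there is a random sample of at most $C_1k$ coordinates such that, for every $q$, a weighted least squares fit $\hat q\in V$ to those coordinates of $q$ satisfies $\mathbf E\|q-\hat q\|^2\le C_2\operatorname{dist}(q,V)^2$. The sample and the weights do not depend on $q$.*

*Proof of Theorem 3.* (a) By (1), an $\epsilon$-accurate scheme has $\mathrm{err}(y)\le\epsilon\|w\|$. The scores in Theorem 2 are then feasible for $r^*(2\epsilon)$, and they sum to at most twice the size.

For a retraining scheme, put $P=KM^{-1}$ and $\tilde P=A^TSA(A^TSA+\lambda I)^+$. Then $\tilde P$ is positive semidefinite and $\operatorname{tr}\tilde P\le|J|$. On the query $q=Ay$,

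$$f(q)=y^TPy,\qquad\hat f(q)=y^T\tilde Py,\qquad\rho(q)^2=\lambda\,y^TPy .$$

Also $\lambda\|w\|^2\le y^TPy$, so $\rho(q)\|w\|\le y^TPy$. Accuracy gives $\mathbf E[y^T\tilde Py]\ge(1-\epsilon)y^TPy$. Averaging over $y\in\{\pm1\}^d$ yields $\mathbf E|J|\ge(1-\epsilon)d_\lambda$.

Now let $\lambda=0$, and let the scheme be arbitrary. Since $\rho(A\alpha)=0$, for each $\alpha$ and $y$ the scheme returns $\alpha^Ty$ on the query $A\alpha$ almost surely. By Fubini's theorem, almost every seed does so for all sign vectors $y$ and Lebesgue-almost every $\alpha$. The sign vectors span $\mathbb R^d$, so for such a seed the map $\alpha\mapsto A_J\alpha$ is injective on a set of full measure. If $A_J$ had a nonzero null vector, almost every line in that direction would contain two points of this set, which is impossible. Thus $|J|\ge d$ almost surely.

(b) Apply Theorem 1 with $m=m_\epsilon$ and scores attaining $r^*(\epsilon/4)$.

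(c) Let $V$ be spanned by the left singular vectors of $A$ with $\sigma_j^2\ge\lambda$. Each of them contributes at least $1/2$ to $d_\lambda$, so $\dim V\le2d_\lambda$. The matrix $I-AM^{-1}A^T$ is positive semidefinite, and its eigenvalues on the invariant subspace $V^\perp$ are at least $1/2$. Hence $\operatorname{dist}(q,V)^2\le2\rho(q)^2$.

Obtain $\hat q$ from Lemma 8, with $\hat q=0$ if $V=\{0\}$. Let $p$ attain $r^*(c\epsilon)$. Independently of $\hat q$, draw $s_i=\mathrm{Poisson}(p_i+\tau_i)/(p_i+\tau_i)$ for $i\in R$, and set $s_i=1$ otherwise. Output

$$\hat f(q)=w^T\hat q+\sum_{i\le n}s_iw_i(q_i-\hat q_i).$$

The size is at most $r^*(c\epsilon)+(2C_1+1)d_\lambda$. The error equals $\sum_{i\in R}(s_i-1)w_i(q_i-\hat q_i)$. By Lemmas 7 and 8, its mean absolute value is at most $\sqrt{12C_2}\,c\,\epsilon\,\rho(q)\|w\|$. Take $c=1/\sqrt{12C_2}$. $\square$

## 6. EXAMPLES AND COMPUTATION

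### 6.1 Corpora with identical leverage scores

Let $\lambda=0$, let $k\ge\epsilon^{-2}$ be an integer, and let $Q$ be a $d\times d$ orthogonal matrix. Let $A$ have $d$ blocks, where block $j$ consists of $k$ copies of row $j$ of $Q$, divided by $\sqrt k$. Then $M=I$ and $w=Ay$. The singular values, the column space and the leverage scores $\tau_i=1/k$ do not depend on $Q$.

Suppose that row $j$ of $Q$ is $y^T/\sqrt d$ for a sign vector $y$. Then $w(y)$ is constant on block $j$ and zero elsewhere. Any scores with $\Phi_p(w)\le\epsilon\|w\|$ must give total score at least one to every subset of the block of size $\lfloor\epsilon^2k\rfloor+1\le2\epsilon^2k$. Averaging over these subsets gives

$$p(\text{block }j)\ge1/(2\epsilon^2). \tag{12}$$

**A hard corpus.** If $Q$ is a normalized Hadamard matrix, (12) applies to every block. By Theorem 2, every scheme needs $\Omega(d/\epsilon^2)$ features, even for the probability-$0.98$ guarantee of [4].

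**An easy corpus.** Let $Q$ be the Helmert matrix. Its first row is $\mathbf 1^T/\sqrt d$, and row $j+1$ is $(1,\dots,1,-j,0,\dots,0)/\sqrt{j(j+1)}$, with $j$ leading ones. Every row after the first has $\ell_1$ norm below 2, so the scores of Corollary 4(b) have $\sum_ic_i<5$. VRLS thus satisfies (4) for every sign vector $y$ with

$$O(\epsilon^{-2}+d\log(1/\epsilon))$$

features. On the other hand, (12) applies to the first block. Any scheme with equal inclusion probabilities, such as leverage score sampling, therefore needs $\Omega(d/\epsilon^2)$ features. For $\epsilon$ of order $1/\sqrt d$, the comparison is $d\log d$ against $d^2$.

### 6.2 The second term in Theorem 1

The term $2^{-m}\|w\|$ cannot be dropped for constant $m$. Let $\lambda=0$. For each $j\in[d]$, take a block of two rows $e_j^T/\sqrt2$, each with score $1/2$. Add one row $a_0=\mathbf 1/\sqrt d$ with score 1. For $y=\mathbf 1$, we have $w_0=\sqrt d/2$, $\tau_0=1/2$ and $\Phi_p(w)\le1/2$.

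With probability $1/2$, the set $X$ contains row 0 and so misses some block. The Poisson counts in that block vanish with probability at least $e^{-1-4m}$. The retrained classifier interpolates the labels, so it must then give feature 0 the coefficient $\sqrt d$. On the unit query supported on that feature, the expected error is at least $e^{-1-4m}\sqrt d/4$. For this sampler, a bound by $O(\rho(q)\Phi_p(w))$ alone therefore requires $m=\Omega(\log d)$.

### 6.3 Computing the scores

For an explicit list of candidate labelings, nearly optimal scores can be found in polynomial time. Put $t_y=\epsilon^2\|w(y)\|^2$, and let $F$ contain each $i$ with $w_i(y)^2>t_y$ for some listed $y$. Minimize $\sum_ip_i$ over $p\in[0,1]^n$, subject to $p_i=1$ on $F$ and

$$\sum_{i\notin F}\big(w_i(y)^2-2t_yp_i\big)_+\le t_y\qquad\text{for each listed }y .$$

This is a linear program of polynomial size. Any $p$ with $\Phi_p(w(y))^2\le t_y$ for all listed $y$ is feasible: singletons force $p_i=1$ on $F$, and the positive terms lie in the set $H$ from the proof of Lemma 7. Conversely, every feasible $p$ has $\Phi_p(w(y))^2\le3t_y$, because a set with $p(T)<1$ avoids $F$ and has $\|w_T\|^2\le2t_yp(T)+t_y$.

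## 7. CONCLUSIONS

The error of feature selection for RLSC is governed by the exposure $\Phi_p(w)$, and sampling followed by ordinary retraining attains this error with an overhead nearly linear in $d_\lambda$.

Three questions remain open. First, we do not know how to approximate the optimal scores over all $2^d$ labelings in polynomial time. The scores of Corollary 4 are efficient but need not be optimal. Second, Theorem 3(c) removes the factor $m_\epsilon$ by fitting the classifier differently, and we do not know whether a retraining scheme can do the same. Third, the lower bound in Theorem 2 and the construction in Theorem 3(c) apply to any weight vector $w$, including that of a linear support vector machine. Lemma 6 is specific to the square loss, and an analogue for the hinge loss would extend the retraining guarantee to that setting.
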